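\documentclass[onefignum,onetabnum,11pt]{siamart190516}

\usepackage{amssymb}

\newcommand{\X}{{\bf x}}
\newcommand{\Y}{{\bf y}}
\newcommand{\Z}{{\bf z}}
\newcommand{\U}{{\bf u}}
\newcommand{\V}{{\bf v}}
\newcommand{\Lo}{{\bf l}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\fma}{{\small \tt fma}}

\headers{Halving the Order in the Chain Rule}{}

\title{On the Cost of the Higher-Order Chain Rule: Halving the Order for Long Programs of Small Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Higher derivatives of numerical programs are assembled from the derivatives of their elemental operations by the chain rule. A function of $n$ inputs has $D=\binom{n+p}{n}$ derivatives up to order $p$. For large $p$, the tangent, adjoint and Taylor modes spend nearly that many arithmetic operations on every elemental.

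We prove that for long programs with small memory the cost per elemental can be brought down to about $H=\binom{n+\lceil p/2\rceil}{n}$, the number of derivatives up to half the order. For every $\epsilon>0$ there is a constant $C$, independent of $n$ and $p$, such that $C(sp^2w^CH^{1+\epsilon}+H^C)$ exact arithmetic operations yield all derivatives up to order $p$ of an output of any program with $s$ elementals and $w$ registers. The algorithm consists of a forward sweep, a backward sweep and one fast matrix product. We also show that cancellation is indispensable, and that further improvements would speed up clique counting or multipoint evaluation.
\end{abstract}

\section{Introduction}

The chain rule determines all derivatives of a composite function, but it does not say how to evaluate them economically. Naumann~\cite{Naumann2021} studied the number of fused multiply-add (\fma) operations needed for derivatives of order $p$ and gave a reduction from an NP-complete problem to its minimization. For first derivatives see also \cite{Bentert2025,Naumann2008}. Such results concern the search for the best evaluation of a given instance. They leave open how large the minimum is. We address this second question.

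A {\em program} of {\em length} $s$ and {\em width} $w$ has read-only inputs $\X=(x_1,\ldots,x_n)$ and registers $\Z=(z_1,\ldots,z_w)$, which are initially zero. It performs the assignments
\begin{equation} \label{eqn:prog}
z_{i_t} \leftarrow \varphi_t(\xi_t,\eta_t) \quad \text{for}~t=1,\ldots,s \; .
\end{equation}
Each argument $\xi_t,\eta_t$ is an input or a register. Each {\em elemental function} $\varphi_t$ is $p$ times continuously differentiable near the values of its arguments. The final contents of $m\leq w$ registers define $F:\R^n\rightarrow\R^m$. Thus, the width is the working memory of the program. For example, a chain
$$
F=F_N\circ\ldots\circ F_1 \; ,
$$
such as a time-stepping scheme, needs registers only for the current state and for the evaluation of one $F_i$. Its width does not grow with $N$.

Throughout the paper
\begin{equation} \label{eqn:DH}
\bar p=\lceil p/2\rceil \; , \qquad D=\binom{n+p}{n} \; , \qquad H=\binom{n+\bar p}{n} \; .
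\end{equation}
The {\em relative cost} of a method is its operation count divided by $s$. For fixed $p$, nested tangents yield the $p$-th derivative tensor at relative cost $\mathcal{O}(n^p)$. Nested adjoints do so at relative cost $\mathcal{O}(mn^{p-1})$ \cite{Griewank2008,Naumann2021,NaumannLee2026}. The latter bound rests on the cheap gradient theorem \cite{Baur1983}, which saves one order. Interpolation from univariate Taylor expansions \cite{Fang2026,Griewank2000} and fast multivariate Taylor arithmetic \cite{Lecerf2003} exploit symmetry, but they do not lower the exponent of $n$ for the full tensor.

We show that about half of the order can be saved if the program is long and its width is small. The results are as follows.
\begin{itemize}
\item For every $\epsilon>0$ there is a $C$ such that programs of length $s\geq H^C$ can be differentiated up to order $p$ at relative cost $\mathcal{O}(p^2w^CH^{1+\epsilon})$ (Theorem~\ref{the:main}). The constants do not depend on $n$ or $p$. For $p=n$ and $w=2^{o(n)}$ the relative cost becomes $\mathcal{O}(2.6^n)$, whereas $D=4^{n-o(n)}$.
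\item For fixed $p$, one output and $w\leq n^c$ with $0<c\leq p/4$, the exponent $p-1$ of adjoint mode can be replaced by $\bar p+2\sqrt{cp}+\epsilon$ on sufficiently long programs. For $w=n^{o(1)}$ it can be replaced by $\bar p+\epsilon$ (Corollary~\ref{cor:fixed}).
\item If $pw=H^{o(1)}$ and $s$ is polynomial in $H$, then the total cost is at most that of one $H\times s$ by $s\times H$ matrix product, up to a factor $H^{o(1)}$ (Theorem~\ref{the:main}). Section~\ref{sec:opt} discusses in what sense this bound is sharp.
\end{itemize}

The proof writes the Taylor polynomial of an output as a sum of products of two polynomials of degree close to $p/2$. The number of products is linear in $s$.

Several related ideas are classical. Wigner's $2n+1$ rule recovers high-order terms of a variational problem from perturbations of half the order \cite{Gonze1995}. Evaluating many sums of products by one matrix product is a standard device \cite{Brent1978,Nesetril1985,Nusken2004}. The difficulty is to obtain two balanced factors. Algebraic branching programs can be cut exactly in the middle \cite{Nisan1991}. For programs that multiply intermediate results, Hyafil's cut \cite{Hyafil1979} guarantees only degrees between $p/3$ and $2p/3$. Repeating it improves the balance, but each repetition multiplies the number of products by $s$.

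We cut the program at a point in time, across several registers at once. Subtracting the low-degree terms of all registers keeps the number of register values in each product bounded. The resulting telescoping sum is in the spirit of the Alekseev--Gr\"obner formula for perturbed differential equations \cite{Hairer1993}.

\section{Complexity Analysis}

We consider the following problem.
\begin{definition}[\sc Jet Accumulation]
\begin{itemize}
\item[] {\em INSTANCE:} A program as in Equation~(\ref{eqn:prog}) and an order $p\geq1$. The partial derivatives of orders $1,\ldots,p$ of all $\varphi_t$ at their arguments are given.
\item[] {\em TASK:} Compute all partial derivatives of orders $1,\ldots,p$ of $F$.
\end{itemize}
\end{definition}
The elemental derivatives are treated as independent variables. A solution is a straight-line sequence of additions, subtractions and multiplications, which may use real constants. Each such {\em operation} is a special case of an \fma.

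Let $\MM(a,b,c)$ be the number of operations needed to multiply an $a\times b$ matrix by a $b\times c$ matrix. For $\sigma\geq0$ let $\omega(\sigma)$ be the least exponent with $\MM(N,\lceil N^\sigma\rceil,N)\leq N^{\omega(\sigma)+o(1)}$. Then $\omega(\sigma)\geq\max(2,1+\sigma)$, and $\omega=\omega(1)$ is the exponent of square matrix multiplication. The upper bounds use two known results.
\begin{lemma} \label{lem:known}
\begin{itemize}
\item[(a)] There is an absolute constant $c_0$ such that, for $n,d\geq1$ and $R=\binom{n+d}{n}$, two real polynomials in $n$ variables can be multiplied modulo terms of degree greater than $d$ with $\mathcal{O}(R\log^{c_0}R)$ operations.
\item[(b)] For every $\delta>0$ there is an integer $k\geq1$ such that
$$
\MM(R,L,R)=\mathcal{O}(LR^{1+\delta}+R^{k+1+\delta})
$$
for all $R$ and $L$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is due to Lecerf and Schost \cite{Lecerf2003}. Lotti and Romani \cite{Lotti1983} proved that $\omega(k)-k\rightarrow1$ as $k\rightarrow\infty$. For (b), choose $k$ with $\omega(k)<k+1+\delta$ and divide the inner dimension into blocks of length $R^k$.
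\end{proof}

From now on $\X$ denotes the deviation from the point of evaluation. Let $\mathcal{A}$ be the ring $\R[\X]$ modulo all monomials of degree greater than $p$. Fix an output and let $f\in\mathcal{A}$ be its Taylor polynomial without the constant term. The coefficients of $f$ are the required derivatives divided by factorials.

\begin{lemma} \label{lem:normal}
The polynomial $f$ is the final content of a register $z_o$ in a sequence of $q=\mathcal{O}(sp^2)$ steps on $w+6$ registers with values in $\mathcal{A}$, all initially zero. Each step is a {\em reset} $z_i\leftarrow0$ or an {\em update}
\begin{equation} \label{eqn:update}
z_i\leftarrow z_i+P(\X,\Z) \; , \qquad P\in\{c\,x_j,\;c\,z_j,\;z_jz_k\} \; ,
\end{equation}
where $P$ does not contain $z_i$. The scalars $c$ are obtained from the elemental derivatives with $\mathcal{O}(q)$ operations.
\end{lemma}
\begin{proof}
By the chain rule, the Taylor polynomial of a composition is the truncated composition of the Taylor polynomials. Hence, $f$ results from running the program over $\mathcal{A}$ with $\varphi_t(\xi,\eta)$ replaced by
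$$
\sum_{1\leq a+b\leq p}\frac{\partial_\xi^a\partial_\eta^b\varphi_t}{a!\,b!}\,\xi^a\eta^b \; .
$$
A copy is a reset followed by an update. A register can be multiplied by another one in four steps with the help of a scratch register. Five further registers hold $\xi$, $\eta$, the current power $\xi^a$, the current monomial $\xi^a\eta^b$ and the partial sum. Each monomial then takes $\mathcal{O}(1)$ steps. Finally, the sum is copied to $z_{i_t}$.
\end{proof}

The next theorem contains the construction. Its parameter $\theta$ trades the degree of the factors against the dependence on the width.
\begin{theorem} \label{the:split}
Let $\theta$ be an integer with $1\leq\theta\leq\bar p$, and let
$$
d=\bar p+\theta-1 \; , \quad K=\lfloor p/\theta\rfloor \; , \quad R=\binom{n+d}{n} \; , \quad E=\binom{w+6+K}{K} \; .
$$
For some $L=\mathcal{O}(sp^2KE)$ there are polynomials $f_0,a_1,b_1,\ldots,a_L,b_L$ of degree at most $d$ with
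\begin{equation} \label{eqn:split}
f=f_0+\sum_{\rho=1}^La_\rho b_\rho \quad\text{in}~\mathcal{A} \; .
\end{equation}
They can be computed with $\mathcal{O}(KLR\log^{c_0}R)$ operations. Consequently,
\begin{equation} \label{eqn:cost}
\MM(R,L,R)+\mathcal{O}\left(R^2+KLR\log^{c_0}R\right)
\end{equation}
operations yield all derivatives of orders $1,\ldots,p$ of one output. The implied constants are absolute.
\end{theorem}
\begin{proof}
Consider the steps $t=1,\ldots,q$ of Lemma~\ref{lem:normal}. Let $\U_t\in\mathcal{A}^{w+6}$ be the register contents after step $t$, so that $\U_0=0$ and $f=u_{q,o}$. Set $h=\bar p-\theta\geq0$. Note that
\begin{equation} \label{eqn:degrees}
h+2\theta-1=d \qquad\text{and}\qquad p-h-1\leq d\leq p \; .
\end{equation}

{\em Separation of low degrees.} Write $\U_t=\Lo_t+\V_t$, where $\Lo_t$ consists of the terms of degree less than $\theta$. Introduce variables $\Y=(y_1,\ldots,y_{w+6})$, and call $|\alpha|+\theta|\mu|$ the {\em weight} of the monomial $\X^\alpha\Y^\mu$. If step $t$ is the update in Equation~(\ref{eqn:update}), then define
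$$
g_t(\X,\Y)=P(\X,\Lo_{t-1}+\Y)-\left[P(\X,\Lo_{t-1})\right]_{<\theta} \; ,
$$
where $[\,\cdot\,]_{<\theta}$ retains the terms of degree less than $\theta$. The polynomials $P(\X,\U_{t-1})$ and $P(\X,\Lo_{t-1})$ agree below degree $\theta$. Therefore,
\begin{equation} \label{eqn:forward}
\V_t=\V_{t-1}+g_t(\X,\V_{t-1})\,{\bf e}_i \; ,
\end{equation}
where ${\bf e}_i$ is the $i$-th unit vector. Inspection of the three forms of $P$ shows the following.
\begin{itemize}
\item[(G1)] $g_t$ does not contain $y_i$, and it involves at most four monomials in $\Y$.
\item[(G2)] Every monomial of $g_t$ has weight at least $\theta$.
\item[(G3)] The degree of $g_t$ in $\X$ is at most $\max(1,2\theta-2)\leq2\theta-1$.
\end{itemize}

{\em The backward sweep.} Let $\mathcal{B}$ be the ring $\R[\X,\Y]$ modulo all monomials of weight greater than $p$. We represent its elements by their monomials of weight at most $p$. They have degree at most $K$ in $\Y$ and so involve at most $E$ monomials in $\Y$. If the entries of $\V\in\mathcal{A}^{w+6}$ have no terms of degree less than $\theta$, then $B\mapsto B(\X,\V)$ is a well-defined ring homomorphism $\mathcal{B}\rightarrow\mathcal{A}$.

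Let $\pi:\mathcal{B}\rightarrow\mathcal{B}$ delete all monomials of degree greater than $h$ in $\X$. For an update of $z_i$ in step $t$, let $S_\lambda$ be the substitution $y_i\mapsto y_i+\lambda g_t$, and let $\Delta=g_t\,\partial/\partial y_i$. By (G2), neither operator lowers weights, so both act on $\mathcal{B}$. Property (G1) gives the first of the identities
\begin{equation} \label{eqn:ops}
\frac{d}{d\lambda}S_\lambda=\Delta S_\lambda \; , \qquad \pi\Delta=\pi\Delta\pi \; .
\end{equation}
The second holds because $\Delta$ never lowers the degree of a monomial in $\X$.

Define $B_q,\ldots,B_0\in\mathcal{B}$, starting from $B_q=y_o$. If step $t$ resets $z_i$, then $B_{t-1}$ is obtained from $B_t$ by setting $y_i=0$. If step $t$ is an update, then let
$$
B_{t,\tau}=\pi S_{1-\tau}B_t \quad\text{for}~0\leq\tau\leq1 \; , \qquad B_{t-1}=B_{t,0} \; .
$$
All $B_t$ satisfy $\pi B_t=B_t$. In particular, $B_{t,1}=B_t$.

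{\em Telescoping.} Let $\Phi_t=B_t(\X,\V_t)\in\mathcal{A}$. Then
\begin{equation} \label{eqn:ends}
\Phi_q=v_{q,o}=f-l_{q,o} \qquad\text{and}\qquad \Phi_0=B_0(\X,0) \; .
\end{equation}
For a reset we have $\Phi_t=\Phi_{t-1}$. For an update, put
$$
\V_{t,\tau}=(1-\tau)\V_{t-1}+\tau\V_t \qquad\text{and}\qquad \phi(\tau)=B_{t,\tau}(\X,\V_{t,\tau}) \; ,
$$
so that $\phi(0)=\Phi_{t-1}$ and $\phi(1)=\Phi_t$. Only the $i$-th entry of $\V_{t,\tau}$ depends on $\tau$. By Equation~(\ref{eqn:forward}) and (G1), its derivative is $g_t(\X,\V_{t-1})=g_t(\X,\V_{t,\tau})$. Equation~(\ref{eqn:ops}) yields $\partial B_{t,\tau}/\partial\tau=-\pi\Delta B_{t,\tau}$. Hence,
\begin{equation} \label{eqn:overflow}
\phi'(\tau)=\Omega_{t,\tau}(\X,\V_{t,\tau}) \; , \qquad\text{where}\quad \Omega_{t,\tau}=\Delta B_{t,\tau}-\pi\Delta B_{t,\tau} \; .
\end{equation}
Expand
$$
\Omega_{t,\tau}=\sum_{|\mu|\leq K}\Omega_{t,\tau,\mu}(\X)\,\Y^\mu \; .
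$$
Every monomial of $\Omega_{t,\tau,\mu}$ has degree greater than $h$ by construction. Its degree is at most $h+2\theta-1=d$ by (G3). The product $\Omega_{t,\tau,\mu}\V_{t,\tau}^\mu$ in $\mathcal{A}$ therefore depends only on the terms of $\V_{t,\tau}^\mu$ of degree at most $p-h-1\leq d$. Both factors are now of the required size.

{\em Quadrature.} Write $B_t=\sum_{\nu\leq K}\beta_\nu y_i^\nu$ with $\beta_\nu$ free of $y_i$. Since $\pi$ commutes with multiplication by $y_i$,
$$
B_{t,\tau}=\sum_{\nu\leq K}\;\sum_{j\leq\nu}\binom{\nu}{j}(1-\tau)^j\,\pi(\beta_\nu g_t^j)\,y_i^{\nu-j} \; .
$$
The factor $\pi(\beta_\nu g_t^j)$ is free of $y_i$, and the $i$-th entry of $\V_{t,\tau}$ is affine in $\tau$. Thus, $\phi$ is a polynomial of degree at most $K$ in $\tau$. Let $\gamma_0,\ldots,\gamma_{K-1}$ be the weights of the interpolatory quadrature rule on $[0,1]$ with nodes $\tau_\kappa=\kappa/K$. This rule integrates $\phi'$ exactly. Summing $\Phi_t-\Phi_{t-1}$ over all steps and using Equations~(\ref{eqn:ends}) and~(\ref{eqn:overflow}), we obtain
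$$
f=l_{q,o}+B_0(\X,0)+\sum_{\text{updates}~t}\;\sum_{\kappa=0}^{K-1}\;\sum_{|\mu|\leq K}\left(\gamma_\kappa\Omega_{t,\tau_\kappa,\mu}\right)\cdot\left[\V_{t,\tau_\kappa}^\mu\right]_{\leq d} \quad\text{in}~\mathcal{A} \; .
$$
After padding with zero products, this is Equation~(\ref{eqn:split}) with $L=qKE$. The polynomial $f_0=l_{q,o}+B_0(\X,0)$ has degree at most $\max(\theta-1,h)\leq d$.

{\em Operation count.} Call a sum, a scalar multiple or a product of polynomials in $\X$, truncated at degree $d$, a {\em series operation}. By Lemma~\ref{lem:known}(a), it takes $\mathcal{O}(R\log^{c_0}R)$ operations. A forward sweep with $\mathcal{O}(q)$ series operations yields all $\Lo_t$, $[\V_t]_{\leq d}$ and $g_t$. Resets are free in the backward sweep. Each update $t$ and each node $\tau=\tau_\kappa$ require the following work.
\begin{itemize}
\item The polynomial $B_{t,\tau}$ is computed from $B_t$ by Horner's rule in $y_i$, modulo the ideal $\ker\pi$. There are at most $K$ multiplications by $y_i+(1-\tau)g_t$. Each takes $\mathcal{O}(E)$ series operations by (G1). The node $\tau_0=0$ supplies $B_{t-1}$.
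\item The polynomial $\gamma_\kappa\Omega_{t,\tau}$ takes $\mathcal{O}(E)$ series operations.
\item All $[\V_{t,\tau}^\mu]_{\leq d}$ together take $\mathcal{O}(E)$ series operations if they are formed in order of increasing $|\mu|$.
\end{itemize}
The total is $\mathcal{O}(qK^2E)=\mathcal{O}(KL)$ series operations.

Finally, arrange the coefficients of the $a_\rho$ as the columns of an $R\times L$ matrix and those of the $b_\rho$ as the rows of an $L\times R$ matrix. Multiply these matrices. Add the entry $(\alpha,\alpha')$ of the product to the coefficient of $\X^{\alpha+\alpha'}$ in $f_0$ whenever $|\alpha|+|\alpha'|\leq p$. The result is $f$. Multiplication by factorials takes at most $D\leq R^2$ further operations. Equation~(\ref{eqn:cost}) follows.
\end{proof}

As an example, let $n=1$ and $p=6$, and compute $f=x^6$ by
$$
z_1\leftarrow z_1+x \; , \quad z_2\leftarrow z_2+z_1^2 \; , \quad z_3\leftarrow z_3+z_2^2 \; , \quad z_4\leftarrow z_4+z_2z_3 \; .
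$$
No register ever holds a polynomial of degree three. Take $\theta=1$, so that $h=2$ and $d=3$. The polynomials $g_2,g_3,g_4$ do not contain $x$, and their steps contribute nothing to the telescoping sum. The backward sweep reaches
$$
B_1=y_4+(y_2+y_1^2)\,y_3+(y_2+y_1^2)^3 \; .
$$
Since $\V_{1,\tau}=(\tau x,0,0,0)$, only the term $y_1^6$ matters. It contributes
$$
y_1^6+6(1-\tau)\,x\,y_1^5+15(1-\tau)^2x^2y_1^4
$$
to $B_{1,\tau}$ and $60(1-\tau)^2x^3y_1^3$ to $\Omega_{1,\tau}$. Equation~(\ref{eqn:overflow}) yields
$$
x^6=\int_0^1\left(60(1-\tau)^2x^3\right)\cdot\left(\tau^3x^3\right)d\tau \; ,
$$
with two factors of degree three.

If $\theta$ is a small constant fraction of $p$, then $K$ is bounded. The width then enters only through a polynomial whose degree is independent of the order. This gives the main result.
\begin{theorem} \label{the:main}
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there is a constant $C$ such that every instance of {\sc Jet Accumulation} can be solved with at most
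$$
C\left(s\,p^2\,w^C\,H^{1+\epsilon}+m\,H^C\right)
$$
operations.
\item[(b)] Fix $\sigma\geq0$. Any sequence of instances with $H\rightarrow\infty$, $pw=H^{o(1)}$ and $s\leq H^{\sigma+o(1)}$ can be solved with at most $H^{\omega(\sigma)+o(1)}$ operations.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $0<\delta\leq1$ and apply Theorem~\ref{the:split} with $\theta=\lceil\delta\bar p\rceil$ to each of the $m\leq w$ outputs. Then $K\leq2/\delta$ and $E\leq(w+7)^K\leq(8w)^{2/\delta}$. From $H\geq(1+n/\bar p)^{\bar p}$ we get
$$
\frac{R}{H}=\prod_{j=1}^{\theta-1}\frac{n+\bar p+j}{\bar p+j}\leq\left(1+\frac{n}{\bar p}\right)^{\delta\bar p}\leq H^\delta \; .
$$
Hence, $R\leq H^{1+\delta}$ and $L=\mathcal{O}(sp^2w^{2/\delta})$, with constants depending only on $\delta$.

By Lemma~\ref{lem:known}(b), the cost in Equation~(\ref{eqn:cost}) is $\mathcal{O}(LR^{1+\delta}+R^{k+1+\delta})$, where $k$ depends only on $\delta$. Part (a) follows once $(1+\delta)^2\leq1+\epsilon$.

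Under the assumptions of (b) we have $L\leq H^{\sigma+o(1)}$ and $m=H^{o(1)}$. The matrix product splits into at most $H^{2\delta+o(1)}$ products of format $H\times\lceil H^\sigma\rceil\times H$. The other terms of Equation~(\ref{eqn:cost}) are $\mathcal{O}(H^{2+2\delta})+H^{\sigma+1+\delta+o(1)}$. As $\omega(\sigma)\geq\max(2,1+\sigma)$, the total is at most $H^{\omega(\sigma)+2\delta+o(1)}$. Since $\delta$ is arbitrary, (b) follows.
\end{proof}

\section{Tangents and Adjoints}

We now fix the order and consider a single output. Nested tangents and adjoints have relative costs $\mathcal{O}(n^p)$ and $\mathcal{O}(n^{p-1})$, respectively. Theorem~\ref{the:split} compares with them as follows.
\begin{corollary} \label{cor:fixed}
Fix $p$ and $\epsilon>0$, and let $m=1$. There is a constant $C$ such that, for every integer $1\leq\theta\leq\bar p$, {\sc Jet Accumulation} can be solved with
$$
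\mathcal{O}\left(s\,w^{\lfloor p/\theta\rfloor}\,n^{\bar p+\theta-1+\epsilon}+n^C\right)
$$
operations. For $s\geq n^C$ the relative cost is therefore
\begin{itemize}
\item[(a)] $\mathcal{O}(w^p\,n^{\bar p+\epsilon})$ for every width $w$;
\item[(b)] $\mathcal{O}(n^{\bar p+2\sqrt{cp}+\epsilon})$ if $w\leq n^c$ for some $0<c\leq p/4$.
\end{itemize}
\end{corollary}
\begin{proof}
For fixed $p$ we have $R=\mathcal{O}(n^d)$ and $L=\mathcal{O}(sw^K)$. Apply Lemma~\ref{lem:known}(b) with $\delta=\epsilon/p$ to Equation~(\ref{eqn:cost}). Take $\theta=1$ for (a). For (b) take $\theta=\lceil\sqrt{cp}\,\rceil$, which gives $\theta-1\leq\sqrt{cp}$ and $cK\leq\sqrt{cp}$.
\end{proof}

An expression tree with $s$ operations can be evaluated in width $\mathcal{O}(\log s)$ \cite{Sethi1970}. For sufficiently long expressions of size polynomial in $n$, part (a) thus gives the relative costs $\mathcal{O}(n^{2+\epsilon})$, $\mathcal{O}(n^{3+\epsilon})$ and $\mathcal{O}(n^{4+\epsilon})$ at orders four, six and eight. Adjoint mode has the exponents three, five and seven.

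Nested tangents and adjoints combine the elemental derivatives using only additions, multiplications and nonnegative constants. Call such a solution {\em subtraction-free}. Within this class adjoint mode is optimal in the worst case, even at constant width. The argument follows Schnorr's method for monotone computations \cite{Schnorr1976}.
\begin{proposition} \label{prop:monotone}
Let $p$ divide $n$, and let $r\geq2$. There is a program with one output, width three and length $r(n+p+1)$ for which every subtraction-free solution of {\sc Jet Accumulation} performs at least $(r-1)(n/p)^p$ additions. For fixed $p$ its relative cost is $\Omega(n^{p-1})$.
\end{proposition}
\begin{proof}
Index the inputs as $x_{ij}$ with $i\leq p$ and $j\leq n/p$, and let
$$
F=\sum_{v=1}^r\;\prod_{i=1}^p\;\sum_{j=1}^{n/p}a_{vij}\,x_{ij} \; .
$$
One register each holds the inner sum, the product and the outer sum. At $\X=0$ every elemental derivative equals $0$, $1$ or one of the $a_{vij}$. Substitute these values into a subtraction-free solution. It then computes the polynomials
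$$
T_J=\sum_{v=1}^r\;\prod_{i=1}^pa_{vij_i} \qquad\text{for all}~J=(j_1,\ldots,j_p) \; .
$$
Eliminate all intermediate results that vanish identically.

Suppose that an intermediate result $G$ is used in the computation of $T_J$. Nothing cancels, so there is a monomial $M$ whose product with each monomial of $G$ occurs in $T_J$. Call $G$ {\em compound} if it has at least two monomials. Distinct monomials of $T_J$ are coprime, so $M=1$ for compound $G$. The monomials of $G$ then occur in $T_J$, and they determine $J$. Hence, no compound result serves two different $T_J$.

If a compound result used for $T_J$ is a product, then one factor is compound. That factor already has degree $p$, so the other is constant. Trace $T_J$ back through compound results. It is built by additions and scalings from results with a single monomial each, and all $r$ monomials of $T_J$ must appear among them. Joining them takes at least $r-1$ additions with compound results. Summation over $J$ completes the proof.
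\end{proof}

An \fma\ contains at most one addition, so the bound applies to \fma\ counts as well. The savings in Corollary~\ref{cor:fixed} are therefore out of reach of any method that merely reorders and shares the sums and products of the chain rule.

\section{Optimality} \label{sec:opt}

We compare Theorem~\ref{the:main} with lower bounds for short programs, for programs of length about $H$ and for long programs. Only the first comparison is unconditional.

Suppose that $p\rightarrow\infty$ and $p=n^{o(1)}$. The inequalities $(n/p)^p\leq D\leq H^2\leq(n+1)^{p+1}$ give $H=D^{1/2+o(1)}$. It is known that $\omega(\sigma)=2$ for $\sigma\leq0.321$ \cite{VXXZ2024}. By Theorem~\ref{the:main}(b), programs of width $D^{o(1)}$ and length at most $D^{0.16}$ can thus be differentiated with $D^{1+o(1)}$ operations. The recent extension of $\omega(\sigma)=2$ to $\sigma\leq1/2$ \cite{Uznanski2026} raises the admissible length to $D^{1/4}$. The bound $D^{1+o(1)}$ is optimal. Indeed, $\varphi(a_1x_1+\ldots+a_nx_n)$ has a program of length $n+1=D^{o(1)}$. Its derivatives $\varphi^{(|\alpha|)}{\bf a}^\alpha$ are $D-1$ distinct polynomials in the given data, and each of them needs an operation of its own.

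For longer programs we use reductions from two well-studied problems.
\begin{proposition} \label{prop:reductions}
Fix $p$. For all $n$ and $r$ there is a program with one output, width two and length $r(n+1)$ with the following properties. Suppose that {\sc Jet Accumulation} for this program can be solved with $T$ operations.
\begin{itemize}
\item[(a)] If $p=2k$ and $r=n^k$, then the cliques of size $3k$ in a graph with $n$ vertices can be counted with $T+\mathcal{O}(n^{2k})$ operations.
\item[(b)] A form of degree $p$ in $n$ variables can be evaluated at $r$ points with $\mathcal{O}(T+D+r)$ operations.
\end{itemize}
\end{proposition}
\begin{proof}
Let
$$
F=\sum_{v=1}^rc_v\Big(\sum_{i=1}^na_{vi}\,x_i\Big)^p \; .
$$
Each linear form is accumulated in $z_1$ by $n$ assignments, followed by $z_2\leftarrow z_2+c_vz_1^p$. At $\X=0$ the elemental derivatives are $0$, $1$, $a_{vi}$ and $p!\,c_v$. Moreover,
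\begin{equation} \label{eqn:moments}
\frac{\partial^pF}{\partial x_{i_1}\cdots\partial x_{i_p}}=p!\sum_{v=1}^rc_v\,a_{vi_1}\cdots a_{vi_p} \; .
\end{equation}

For (a), let $A$ be the adjacency matrix, with zero diagonal, and identify $v$ with a $k$-tuple of vertices. Set
$$
c_v=\prod_{j<j'}A_{v_jv_{j'}} \qquad\text{and}\qquad a_{vi}=\prod_{j=1}^kA_{v_ji} \; .
$$
These values take $\mathcal{O}(n^{k+1})$ operations. Multiply Equation~(\ref{eqn:moments}) by $\prod_{j<j'}A_{i_ji_{j'}}$ and sum over all $(i_1,\ldots,i_p)$. The result is $p!\,(3k)!$ times the number of cliques.

For (b), let $Q=\sum_{|\alpha|=p}Q_\alpha\X^\alpha$ be the form and let ${\bf a}_v=(a_{v1},\ldots,a_{vn})$ be the points. Equation~(\ref{eqn:moments}) gives
$$
\frac{1}{p!}\sum_{|\alpha|=p}Q_\alpha\,\partial^\alpha F=\sum_{v=1}^rc_v\,Q({\bf a}_v) \; .
$$
The gradient of this expression with respect to $(c_v)$ consists of the values $Q({\bf a}_v)$. By the theorem of Baur and Strassen \cite{Baur1983}, it costs at most a constant multiple of the expression itself.
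\end{proof}

Let $p=2k$ and $s=\mathcal{O}(n^{k+1})$. At constant width, Theorem~\ref{the:split} with $\theta=1$ yields $\mathcal{O}(n^{\omega k+1+\epsilon})$ operations. The algorithm of Ne\v{s}et\v{r}il and Poljak counts cliques of size $3k$ with $\mathcal{O}(n^{\omega k+\epsilon})$ operations \cite{Nesetril1985}. Optimality of its exponent is a common hypothesis in fine-grained complexity \cite{Abboud2018}. If that hypothesis holds for arithmetic programs, then part (a), together with the output size $\Theta(n^{2k})$, shows that our exponent is within $1+\epsilon$ of optimal at this length.

For long programs, suppose that $H^{1+\epsilon}$ in Theorem~\ref{the:main}(a) could be replaced by $H^{1-\epsilon}$ for some $\epsilon>0$. By part (b), forms of large fixed degree $p$ could then be evaluated at polynomially many points with $\mathcal{O}(n^{1+(1-\epsilon)\bar p})$ operations per point. This would improve on the exponent $\bar p$ of the baby-step giant-step approach \cite{Brent1978,Nusken2004}, which forms all monomials of half the degree at each point.

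\section{Conclusion}

Adjoint mode saves one order of differentiation, and without cancellation no more can be saved in the worst case. With cancellation, about half of the order can be saved for long programs of small width. The result holds uniformly in the order and in the number of inputs. It needs no algebraic dependences among the elemental derivatives.

The restriction on the width is essential to our proof. The backward sweep handles polynomials of degree $K$ in all registers, and the gain disappears when $w$ is comparable to $H$. We do not know whether the half-order bound holds for arbitrary width. The bounds count exact arithmetic operations and rely on fast rectangular matrix multiplication. We make no claim about numerical stability or about performance at practical sizes. On the other hand, the reduction in Theorem~\ref{the:split} is explicit, and its only expensive step is a dense matrix product. It benefits from every improvement of that kernel, such as those in \cite{OpenAI2026,Uznanski2026}.

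\end{document}
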